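# WEAK STABILITY AND CYCLIC MONOTONICITY OF REGULARIZERS FOR MAXIMAL MONOTONE INCLUSIONS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, a maximal monotone inclusion regularized by a duality mapping need not be stable under weak Mosco type perturbations of its data. We ask how close to a gradient a bounded coercive regularizer can be if it is to restore this stability. For all sufficiently large $n$, we prove that such a regularizer can be $n$-cyclically monotone if and only if $|2-4/p|\le\sin(\pi/n)$. For every $n\ge3$ this condition is necessary, and it becomes sufficient when its right hand side is divided by $1+\sin(\pi/n)$. The proof shows that one explicit operator is extremal among all weakly sequentially continuous, bounded, coercive operators on $L^p$. This reduces the problem to a cyclic inequality of Hardy type.

**Key words:** Maximal monotone inclusion, Mosco upper limit, regularization method, cyclic monotonicity, weak sequential continuity, Hardy inequality.

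**Mathematics Subject Classification:** Primary: 47H05, 47J06; Secondary: 46E30, 26D15.

## 1. INTRODUCTION

Let $X$ be a real separable reflexive Banach space, let $A:X\to2^{X^*}$ be maximal monotone and let $f\in X^*$. Alber, Butnariu and Kassay [1] approximate solutions of the inclusion $f\in Ax$ by the vectors $(A^k+\alpha_kJ^\mu)^{-1}f^k$, where $J^\mu$ is the duality mapping of gauge $\mu$ and the operators $A^k$ are maximal monotone. Their Theorem 2.2 admits very rough data, namely
$$f^k\rightharpoonup f,\qquad w\text{-}\overline{\lim}\,\mathrm{Graph}(A^k)\subseteq \mathrm{Graph}(A).\tag{1}$$
Here $w\text{-}\overline{\lim}$ is the set of weak limits of subsequences of points taken from the graphs. Under a boundedness condition they prove that the weak accumulation points of the approximations are solutions. They leave undecided whether the whole sequence converges weakly [1, Subsection 2.4].

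Condition (1) allows passage to the weak limit in the original inclusion. It need not allow this in the regularized one, because of the term $J^\mu$ (see Subsection 2.2). One would like to replace $J^\mu$ by an operator compatible with (1). On the other hand, the applications to optimization in [1] use the fact that $J^\mu$ is a gradient. This raises the question of how much of the gradient structure a replacement can retain.

We call $B:X\to X^*$ a *regularizer* if it is strictly monotone, demicontinuous, bounded on bounded sets, and coercive, that is, $\langle Bx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. A regularizer is *weakly stable* if
$$(A^k+\alpha B)^{-1}f^k\rightharpoonup(A+\alpha B)^{-1}f\tag{2}$$
for every $\alpha>0$, whenever (1) holds and the graphs of the $A^k$ meet a common bounded set. An operator $B$ is *$n$-cyclically monotone* if
$$\sum_{j=1}^n\langle Bx_j,x_j-x_{j+1}\rangle\ge0\qquad\text{for all }x_1,\dots,x_n\in X.\tag{3}$$
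In cyclic sums, indices are always taken modulo $n$. A regularizer is the gradient of a convex function exactly when (3) holds for all $n$ [15]. The largest admissible $n$ therefore measures closeness to a gradient.

**Main Theorem.** *For each $n\ge3$ there is a number $\sigma_n$ such that, for $1<p<\infty$ and $X=L^p[0,1]$, the following statements are equivalent:*

*(a) $X$ has a weakly stable, $n$-cyclically monotone regularizer;*

*(b) some operator $X\to X^*$ is weakly sequentially continuous, bounded on bounded sets, coercive and $n$-cyclically monotone;*

*(c) the operator $B_p$ defined by (6) below is $n$-cyclically monotone;*

*(d) $|2-4/p|\le\sigma_n$.*

*These numbers satisfy*
$$\frac{\sin(\pi/n)}{1+\sin(\pi/n)}\le\sigma_n\le\sin\frac\pi n,$$
*and there is an $n_0$ such that $\sigma_n=\sin(\pi/n)$ for all $n\ge n_0$.*

Thus, for $p\neq2$, no weakly stable regularizer is a gradient. If $p\ne2$ is close enough to $2$, the highest attainable order of cyclic monotonicity is exactly
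$$\Big\lfloor\frac{\pi}{\arcsin|2-4/p|}\Big\rfloor .$$
The number $n_0$ comes from a compactness argument and is not computed. For $3\le n<n_0$ we do not determine $\sigma_n$ beyond the bounds stated.

Section 2 characterizes weak stability and constructs $B_p$. Section 3 proves that $B_p$ is extremal. Section 4 evaluates $\sigma_n$.

Regularization by a general monotone operator goes back to Browder [3]. Weak sequential continuity of a duality mapping or of a gradient is a recurrent hypothesis in the study of limits of monotone operators [7, Theorem 3.3] and of Bregman functions [1, Subsection 4.1], [14]. Opial [12] showed that the duality mappings of $L^p$, $p\ne2$, lack this property. Kalton's theorem [9] that these spaces cannot be renormed to have property (M) also excludes the duality mappings of equivalent norms. Those results concern gradients of functions of a norm. Our obstruction needs no potential and locates the finite order at which cyclic monotonicity must fail.

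The angle $\pi/n$ is familiar from Asplund's description of linear $n$-cyclically monotone operators [2], and it enters our upper bound through a linearization. Martingale transforms by powers of the square function are classical tools [8]. Section 3 borrows the iterated limits of spreading model theory [4] and the use of almost dilation invariant vectors from the proofs of Krivine's theorem [10].

## 2. WEAKLY STABLE REGULARIZERS

**2.1** Monotonicity of a regularizer $B$ gives
$$2\langle Bx,x-v\rangle\ge\langle Bx,x\rangle+\langle B(2v),x-2v\rangle .\tag{4}$$
Hence $\langle Bx,x-v\rangle/\|x\|\to\infty$ uniformly for $v$ in bounded sets. By the sum and surjectivity theorems in [16], $A+\alpha B$ is surjective whenever $A$ is maximal monotone and $\alpha>0$. Its inverse is single valued by strict monotonicity.

**Proposition.** *A regularizer is weakly stable if and only if it is weakly sequentially continuous. In that case (2) remains true when $\alpha$ is replaced on the left by $\alpha_k\to\alpha>0$.*

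**Proof.** Let $B$ be weakly stable. The choice $A^k=A=0$ shows that $B^{-1}$ is weakly sequentially continuous. If $x^k\rightharpoonup x$, every weak accumulation point $g$ of the bounded sequence $Bx^k$ therefore satisfies $B^{-1}g=x$. Thus $Bx^k\rightharpoonup Bx$.

Conversely, let $B$ be weakly sequentially continuous, put $x^k=(A^k+\alpha_kB)^{-1}f^k$, and take a bounded sequence $(v^k,g^k)\in\mathrm{Graph}(A^k)$. Monotonicity of $A^k$ yields
$$\alpha_k\langle Bx^k,x^k-v^k\rangle\le\|f^k-g^k\|\,\|x^k-v^k\| .\tag{5}$$
By (4), the sequence $x^k$ is bounded. If a subsequence converges weakly to $x$, then $f^k-\alpha_kBx^k\rightharpoonup f-\alpha Bx$ along it. Now (1) gives $x=(A+\alpha B)^{-1}f$. $\square$

**2.2** Weak stability also gives convergence of the whole regularized sequence when the parameter decreases slowly.

**Corollary.** *Let $B$ be a weakly stable regularizer. Assume (1), and assume that $\varepsilon_k:=\operatorname{dist}(f^k,A^kv^k)\to0$ for a bounded sequence $v^k\in\operatorname{Dom}A^k$. Then there are positive numbers $\beta_k\to0$ such that $\beta_k\le\alpha_k\to0$ implies $(A^k+\alpha_kB)^{-1}f^k\rightharpoonup\bar x$. Here $\bar x$ is the unique point of $A^{-1}f$ with $\langle B\bar x,v-\bar x\rangle\ge0$ for all $v\in A^{-1}f$.*

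**Proof.** By (1), the closed convex set $A^{-1}f$ is nonempty. For $v$ in this set, the vectors $x_\alpha=(A+\alpha B)^{-1}f$ satisfy
$$\langle Bv,x_\alpha-v\rangle\le\langle Bx_\alpha,x_\alpha-v\rangle\le0.$$
They are bounded by (4), and their weak accumulation points as $\alpha\to0$ lie in $A^{-1}f$. Minty's lemma and strict monotonicity give $x_\alpha\rightharpoonup\bar x$.

Let $|\cdot|_w$ be a norm inducing the weak topology on bounded sets. By Proposition 2.1, $|(A^k+\alpha B)^{-1}f^k-x_\alpha|_w\to0$ uniformly for $\alpha$ in compact subsets of $(0,1]$. Choose $\beta_k\ge\varepsilon_k$ tending to zero so slowly that the supremum of this quantity over $[\beta_k,1]$ tends to zero. For $\alpha_k\ge\beta_k$ the regularized sequence is bounded by (4) and (5), and the assertion follows. $\square$

The conclusion fails for every $J^\mu$ in $L^p$, $p\ne2$. Let $V$ be the space of constants. Let $u$ be $1$-periodic, equal to $2$ on $(0,1/3)$ and to $-1$ on $(1/3,1)$. Put $u^k(t)=u(kt)$ for even $k$ and $u^k=0$ for odd $k$, so that $u^k\rightharpoonup0$. The normal cone operators $A^k$ of $V+u^k$ and $A$ of $V$ satisfy the hypotheses with $f^k=f=0$ and $v^k=u^k$.

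For any $\alpha_k>0$, the vector $(A^k+\alpha_kJ^\mu)^{-1}0$ is the point of least norm in $V+u^k$. It is $0$ for odd $k$. For even $k$ it is $u^k+c$ with a fixed $c\ne0$, because $\int_0^1|u|^{p-2}u\ne0$. So the sequence does not converge weakly.

**2.3** From now on $X=L^p[0,1]$, $1<p<\infty$. For $x\in X$ let $d_0=\int x,\ d_1,d_2,\dots$ be its dyadic martingale differences. Put $S_j^2=d_0^2+\dots+d_j^2$, $S_{-1}=0$ and $S=\lim S_j$. Define
$$B_px=\sum_{j\ge0}b_j,\qquad b_j=d_j\int_0^1\big(S_{j-1}^2+t\,d_j^2\big)^{p/2-1}dt,\tag{6}$$
with $b_j=0$ where $d_j=0$.

A *step function* will mean a real function on some $(0,N]$, $N\in\mathbb N$, which is constant on each interval $(l-1,l]$. For $\varphi,\psi\in L^2(0,N)$ write
$$Q_\varphi(t)=\int_0^t\varphi^2,\qquad b(\varphi,\psi)=\int_0^NQ_\varphi^{\,p/2-1}\varphi\,\psi\,dt ,$$
the integrand being zero where $\varphi=0$.

**Proposition.** *The operator $B_p:X\to X^*$ is well defined, bounded on bounded sets, coercive and weakly sequentially continuous. If it is $n$-cyclically monotone for some $n\ge3$, then it is a weakly stable regularizer.*

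**Proof.** We use Paley's theorem [13], [5]: for $1<r<\infty$, a series of dyadic martingale differences converges in $L^r$ exactly when its square function belongs to $L^r$, and the two norms are comparable.

For $j\ge1$ the function $d_j^2$ is constant on dyadic intervals of generation $j-1$. Hence the $b_j$ are martingale differences. Fix a point of $[0,1]$ and let $\varphi_x$ take the value $d_j$ on $(j,j+1]$. Then $b_j=\int_j^{j+1}Q_{\varphi_x}^{\,p/2-1}\varphi_x$, and so
$$\sum_{j\le N}b_j^2\le\frac{S_N^{2p-2}}{p-1},\qquad \sum_{j\le N} b_jd_j=\frac2pS_N^p .$$
Consequently (6) converges in $X^*$, and
$$\|B_px\|\le C\|x\|^{p-1},\qquad\langle B_px,x\rangle\ge c\|x\|^p$$
with positive constants. Each $b_j$ depends continuously on finitely many Haar coefficients of $x$. Together with boundedness, this gives weak sequential continuity. We also have
$$\langle B_px,y\rangle=\lim_{N\to\infty}\int_0^1b\big(\varphi_x|_{(0,N]},\varphi_y|_{(0,N]}\big).\tag{7}$$

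It remains to prove strict monotonicity under (3). The operator $B_p$ is injective, since $b_j$ is strictly increasing in $d_j$ for fixed $S_{j-1}$. By repeating points, (3) holds for $n=2$ and $n=3$. Suppose that $\langle B_px-B_py,x-y\rangle=0$. Then (3) for the triple $x,y,z$ becomes $\langle B_pz-B_py,z-x\rangle\ge0$. Taking $z=x+th$, dividing by $t$ and letting $t\downarrow0$ gives $B_px=B_py$. Hence $x=y$. $\square$

## 3. EXTREMALITY OF THE OPERATOR $B_p$

**3.1** Inequality (3) is a particular case of
$$\sum_{i,j=1}^nc_{ij}\langle Bx_i,x_j\rangle\ge0\qquad\text{for all }x_1,\dots,x_n\in X,\tag{8}$$
where $(c_{ij})$ is a real matrix with $\sum_jc_{ij}=0$ for each $i$. We show that $B_p$ satisfies every such inequality that any of its competitors satisfies.

**Theorem.** *Suppose that $B:X\to X^*$ is weakly sequentially continuous, bounded on bounded sets, coercive, and satisfies (8). Then*
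$$\sum_{i,j}c_{ij}\,b(\varphi_i,\varphi_j)\ge0\tag{9}$$
*for all step functions $\varphi_1,\dots,\varphi_n$ on a common interval. In particular, $B_p$ satisfies (8).*

**Proof.** The last assertion follows from (9) and (7). We prove (9) in four steps.

*Step 1: passage to arrays.* By Khintchine's inequality, Rademacher systems on disjoint intervals give an isomorphic embedding $T$ of $\ell^p(\ell^2)$ into $X$. Replacing $B$ by $T^*BT$, we work in $\ell^p(\ell^2)$. Its unit vectors $e_{k,l}$, where $k$ labels the copy of $\ell^2$, tend weakly to zero as $l\to\infty$.

An *array* $\mathbf a$ is a finite list of finite real sequences, called rows. Its norm is the $\ell^p$-sum of the Euclidean norms $|\cdot|$ of the rows. List its entries row by row as $a_1,\dots,a_q$, and let $k(j)$ be the row containing the $j$-th entry. For an array $\mathbf b$ of the same shape, put
$$[\mathbf a,\mathbf b]=2^{-q}\sum_{\epsilon\in\{\pm1\}^q}\lim_{l_1}\cdots\lim_{l_q}\Big\langle B\sum_j\epsilon_ja_je_{k(j),l_j},\ \sum_j\epsilon_jb_je_{k(j),l_j}\Big\rangle=\sum_j\gamma_j(\mathbf a)b_j .$$
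All limits are taken along one fixed free ultrafilter. The following properties hold.

(i) $\sum c_{ij}[\mathbf a_i,\mathbf a_j]\ge0$ for arrays of a common shape.

(ii) There are $R,M>0$ such that $[\mathbf a,\mathbf a]\ge1$ if $\|\mathbf a\|\ge R$, and $|[\mathbf a,\mathbf b]|\le M\|\mathbf b\|$ if $\|\mathbf a\|\le R+1$.

(iii) The number $\gamma_j(\mathbf a)a_j$ attached to an entry is unchanged if we change signs of entries, delete other entries equal to zero, or delete all later entries.

Only the last part of (iii) needs comment. In computing $\gamma_j$, the limits in $l_q,\dots,l_{j+1}$ are taken while the test vector $e_{k(j),l_j}$ is fixed. By weak sequential continuity, each of these limits removes the corresponding term from the argument of $B$.

*Step 2: choice of scales.* By continuity and homogeneity, we may assume that the values $\varphi_i(l)$, $1\le l\le N$, are nonzero with rational squares, and that $Q_i:=Q_{\varphi_i}\le1$. Let $\Sigma=\{Q_i(l):1\le i\le n,\ 1\le l\le N\}$. Define numbers $\kappa_s$ by requiring that
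$$\sum_{i,j}c_{ij}\sum_{l=1}^N\frac{\varphi_j(l)}{\varphi_i(l)}\big[\Phi(Q_i(l))-\Phi(Q_i(l-1))\big]=\sum_{s\in\Sigma}\kappa_s\Phi(s)\tag{10}$$
for every function $\Phi$ with $\Phi(0)=0$. The left hand side of (9) equals $2L/p$, where $L=\sum\kappa_ss^{p/2}$. We must show that $L\ge0$.

Fix $\eta>0$. Choose a nonempty finite set $G\subset\mathbb Q\cap(0,1]$ such that
$$G_0=\{\lambda\in G:\lambda\Sigma\subseteq G\}\quad\text{satisfies}\quad|G_0|\ge(1-\eta)|G|.$$
Next fix $\varepsilon>0$. Choose a nonempty finite set $F$ of positive integers such that $\lambda F$ and $\lambda\varphi_i(l)^2F$ consist of integers for all $\lambda\in G$ and all $i,l$, and such that
$$\big|\varphi_i(l)^2F\,\triangle\,\varphi_j(l)^2F\big|\le\varepsilon^2|F|\qquad\text{for all }i,j,l.\tag{11}$$
Both sets can be taken as suitable multiples of $\{\prod p_h^{k_h}:0\le k_h\le K\}$, where the $p_h$ are the finitely many primes involved and $K$ is large.

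*Step 3: testing in one row.* For $S\in G\cup\{0\}$ let $r(S)$ be the row indexed, in lexicographic order, by the pairs $(s,m)$ with $m\in F$, $0<s\le S$ and $ms\in\mathbb Z$. Its entry at $(s,m)$ is $(m|F|)^{-1/2}$. Then $|r(S)|^2=S$, and $r(S)$ is an initial segment of $r(S')$ when $S\le S'$. For an array $\mathbf a$ with $\|\mathbf a\|<R$ put
$$\Phi_{\mathbf a}(S)=\big[(\mathbf a,r(S)),(0,r(S))\big],$$
where $(\mathbf a,r)$ denotes $\mathbf a$ followed by the row $r$.

Fix $\lambda\in G_0$. We define rows $\xi_1,\dots,\xi_n$ on a common index set. It consists of the pairs $(t,m')$, ordered lexicographically, for which $t\in(l-1,l]$ for some $1\le l\le N$, $m'\in\bigcup_j\lambda\varphi_j(l)^2F$ and $m't\in\mathbb Z$. Set
$$\xi_i(t,m')=\varphi_i(l)\Big(\frac{\lambda}{m'|F|}\Big)^{1/2}\quad\text{if }m'\in\lambda\varphi_i(l)^2F,$$
and $\xi_i(t,m')=0$ otherwise. The map
$$(t,m')\mapsto(s,m)=\Big(\lambda Q_i(t),\ \frac{m'}{\lambda\varphi_i(l)^2}\Big)$$
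is an order isomorphism from the support of $\xi_i$ onto the index set of $r(\lambda Q_i(N))$, because $ms-m't$ is always an integer. It preserves the absolute values of the entries. Therefore (iii) gives
$$\big[(\mathbf a,\xi_i),(0,\xi_i1_{\{t\le l\}})\big]=\Phi_{\mathbf a}(\lambda Q_i(l)).$$
Each admissible $m'$ occurs with exactly $m'$ points $t\in(l-1,l]$. Hence (11) implies
$$\big|\xi_j-(\varphi_j/\varphi_i)\xi_i\big|^2\le\varepsilon^2\lambda Q_j(N)\le\varepsilon^2.$$

Apply (i) to the arrays $(\mathbf a,\xi_i)$. Since the rows of $(c_{ij})$ sum to zero, we get $\sum c_{ij}[(\mathbf a,\xi_i),(0,\xi_j)]\ge0$. Replace $\xi_j$ by $(\varphi_j/\varphi_i)\xi_i$ in the second argument, and use (ii) and (10). This yields
$$\sum_{s\in\Sigma}\kappa_s\Phi_{\mathbf a}(\lambda s)\ge-C\varepsilon\qquad(\lambda\in G_0,\ \|\mathbf a\|<R),\tag{12}$$
where $C=M\sum|c_{ij}|$.

*Step 4: averaging over rows.* Let $\lambda_1,\lambda_2,\dots$ be independent random variables taking each value $\lambda\in G$ with probability $\lambda^{-p/2}/Z$, where $Z$ is a normalizing constant. Put $\mathbf a_k=(r(\lambda_1),\dots,r(\lambda_k))$, and let $\nu$ be the first $k$ with $\|\mathbf a_k\|\ge R$. Then $\nu$ is bounded, its law does not depend on $F$ or $\varepsilon$, and $\|\mathbf a_\nu\|\le R+1$.

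For $H\subseteq G$, let $\mathbf a_\nu^H$ be obtained from $\mathbf a_\nu$ by setting to zero the rows with $\lambda_k\notin H$. The event $\{k\le\nu\}$ and the array $\mathbf a_{k-1}$ depend only on $\lambda_1,\dots,\lambda_{k-1}$. By (iii), it follows that
$$\omega(H):=\mathbb E[\mathbf a_\nu,\mathbf a_\nu^H]=\frac1Z\sum_{\lambda\in H}\lambda^{-p/2}\ \mathbb E\sum_{k\le\nu}\Phi_{\mathbf a_{k-1}}(\lambda).$$
For the same reason,
$$\mathbb E\|\mathbf a_\nu^H\|^p=\frac{|H|\,\mathbb E\nu}Z=\frac{|H|}{|G|}\,\mathbb E\|\mathbf a_\nu\|^p.$$
Thus (ii) gives
$$\omega(G)\ge1,\qquad|\omega(H)|\le M(R+1)\big(|H|/|G|\big)^{1/p}.$$

Use (12) with $\mathbf a=\mathbf a_{k-1}$, sum over $k\le\nu$ and take expectations. Then sum over $\lambda\in G_0$ with weights $\lambda^{-p/2}/Z$. We obtain
$$\sum_{s\in\Sigma}\kappa_ss^{p/2}\omega(sG_0)\ge-C\varepsilon\,\mathbb E\nu .$$
Since $\omega$ is additive and $|G\setminus sG_0|\le\eta|G|$, this implies
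$$\omega(G)L\ge-C\varepsilon\,\mathbb E\nu-M(R+1)\eta^{1/p}\sum_s|\kappa_s| .$$
If $L<0$, the left hand side is at most $L$. Choosing first $\eta$ and then $\varepsilon$ small gives a contradiction. $\square$

## 4. A CYCLIC INEQUALITY OF HARDY TYPE

**4.1** Fix $n\ge3$ and put $\theta=\pi/n$. For a real number $\sigma$ consider the inequality
$$\sum_{j=1}^n\int_0^T\Big(\frac{\tau_j}{\tau_{j+1}}\Big)^{\sigma/4}g_jg_{j+1}\,dt\le\sum_{j=1}^n\tau_j(T),\qquad\tau_j(t)=\int_0^tg_j^2,\tag{13}$$
required for all $T>0$ and all positive $g_j\in L^2(0,T)$. It holds for $\sigma=0$. The set of admissible $\sigma$ is convex, because the integrand is convex in $\sigma$. It is closed by Fatou's lemma and symmetric by reversal of the cycle. We define $\sigma_n$ as its supremum.

**Proposition.** *With this $\sigma_n$, statements (a)–(d) of the Main Theorem are equivalent.*

**Proof.** For the cyclic matrix, (9) reads
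$$\sum_jb(\varphi_j,\varphi_{j+1})\le\frac2p\sum_j\|\varphi_j\|_2^p.\tag{14}$$
Its validity for all step functions is equivalent to its validity for all positive $L^2$ functions. In one direction, use rescaling of time, approximation and Fatou's lemma. In the other, take absolute values and use continuity in the values of the step functions.

The substitution $g=Q_\varphi^{(p-2)/4}\varphi$ is a bijection of the set of positive $L^2$ functions, and it gives $\tau=\frac2pQ_\varphi^{p/2}$. It turns (14) into (13) with $\sigma=2-4/p$. Thus Theorem 3.1 gives (b)$\Rightarrow$(d), and (7) gives (d)$\Rightarrow$(c). Propositions 2.3 and 2.1 give (c)$\Rightarrow$(a)$\Rightarrow$(b). $\square$

**4.2** We first prove the bounds that hold for every order.

**Proposition.** *For all $n\ge3$ we have $\ \dfrac{\sin\theta}{1+\sin\theta}\le\sigma_n\le\sin\theta$.*

**Proof.** Assume (13). Take $\tau_j=t+\varepsilon h_j$, with $h_j$ smooth and compactly supported in $(0,T)$, and put $q_j=h_j/t$. The terms of first order in $\varepsilon$ vanish. Those of second order give
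$$\int\sum_j\Big[(\dot h_j-\dot h_{j+1})^2-\sigma(q_j-q_{j+1})(\dot h_j+\dot h_{j+1})-\frac{\sigma^2}4(q_j-q_{j+1})^2\Big]dt\ge0 .$$
Choose a nonzero real $\chi\in C_c^\infty(\mathbb R)$, a number $L>0$, and $T$ large enough. Set
$$h_j(t)=\chi(L^{-1}\log t)\operatorname{Re}\big(e^{2\mathrm ij\theta}t^{(1+\mathrm ic)/2}\big),\qquad c=-\sigma\cot\theta .$$
As $L\to\infty$, the integral equals
$$\frac{nL}2\big[(1+c^2)\sin^2\theta+2\sigma c\sin\theta\cos\theta-\sigma^2\sin^2\theta\big]\int\chi^2+O(1).$$
The bracket is $\sin^2\theta-\sigma^2$. This proves the upper bound.

For the lower bound we use Lenhard's inequality [11]:
$$\sum g_jg_{j+1}\cos\phi_j\le\cos\theta\sum g_j^2\qquad\text{whenever }\sum\phi_j=\pi .\tag{15}$$
It holds for arbitrary real $\phi_j$, as one sees by Fourier expansion of the antiperiodic sequence $g_j\exp(\mathrm i\sum_{k<j}\phi_k)$.

Let $\sigma=\sin\theta/(1+\sin\theta)$ and $k=\sigma/(2-\sigma)<1/2$. Put $r_j=\sqrt{\tau_j}$ and
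$$U=\frac14\sum(r_j+r_{j+1})^2\le\sum\tau_j,\qquad e^{v_j}=\frac{g_j}{g_{j+1}},\qquad e^{v_j-u_j}=\frac{r_j}{r_{j+1}} .$$
Then $2\dot U=\sum g_jg_{j+1}(\cosh v_j+\cosh u_j)$, while convexity gives
$$2(\tau_j/\tau_{j+1})^{\sigma/4}\le\sigma e^{v_j}+(2-\sigma)e^{-ku_j}.$$
Both $\sum g_jg_{j+1}e^{v_j}$ and $\sum g_jg_{j+1}\cosh v_j$ equal $\sum g_j^2$, and $\sum u_j=0$. Applying (15) with $\phi_j=\theta+u_j\cos\theta$, we get
$$2\dot U-2\sum(\tau_j/\tau_{j+1})^{\sigma/4}g_jg_{j+1}\ge\sum g_jg_{j+1}h(u_j),$$
where
$$h(u)=\cosh u-(2-\sigma)e^{-ku}+(1-\sigma)\frac{\cos(\theta+u\cos\theta)}{\cos\theta}.$$
We have $h(0)=h'(0)=0$. Since $ke^{-ku}\le\cosh u$, we also have $h''(u)\ge(1-\sigma)(\cosh u-\cos\theta)\ge0$. Hence $h\ge0$, and integration gives (13). $\square$

**4.3** To reach the value $\sin\theta$ we need a nonlinear Wirtinger inequality. We begin with its continuous version. An overline denotes the mean value, over the circle $\mathbb R/2\pi\mathbb Z$ here and over the cycle later. Put
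$$\rho(s)=1+\frac{2s}3,\qquad W(s)=\frac{x\log x-x+1}{1+x},\quad\text{where }x=2e^s-1\ge0 .$$
Then $W'+W=\log(2e^s-1)$, and
$$W(s)=s^2-\tfrac23s^3+\tfrac5{12}s^4+O(s^5).\tag{16}$$

**Lemma.** *Let $s\ge-\log2$ be a $2\pi$-periodic $H^1$ function such that $\overline{\rho(s)^{-2}}=1$ and $\overline{s'^2}\le\overline{W(s)-W(s)^2/4}$. Then $s=0$.*

**Proof.** Let $\psi'=\rho(s)^{-2}/2$. The function $\Gamma=\rho(s)e^{\mathrm i\psi}$ is antiperiodic, so $\overline{|\Gamma'|^2}\ge\frac14\overline{|\Gamma|^2}$. This says that
$$\overline{s'^2}\ge\overline{P(s)},\qquad P=\tfrac9{16}(\rho-1/\rho)^2 .$$
(This inequality is known; see [6].) It suffices to prove that $P>W-W^2/4$ away from $0$.

For $s>0$, the estimate $e^{-s}\le1/(1+s)$ gives
$$W''+W'=\frac2{2-e^{-s}}\le\frac{3\rho-1}{3\rho-2}.$$
Moreover,
$$P''+P'-\frac{3\rho-1}{3\rho-2}=\frac{3(\rho-1)^2(3\rho^4+2\rho^3+\rho^2-4)}{4\rho^4(3\rho-2)}>0 .$$
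As $P-W$ and its derivative vanish at $0$, it follows that $P>W$.

For $0<t\le\log2$, the function $V(t)=W(-t)$ satisfies $V'=V+t-\log(2-e^t)$ in the interior of the interval. So its Taylor coefficients are nonnegative, and
$$V(t)=t^2+\tfrac23t^3+\tfrac5{12}t^4+t^5R(t)$$
with $R$ nonnegative and increasing. From $V(\log2)=1$ we get $R\le R(\log 2)=1.258\ldots<4/3$. Since $V^2\ge t^4+\frac43t^5$,
$$V-V^2/4\le t^2+\tfrac23t^3+\tfrac16t^4+t^5 .$$
The Taylor coefficients of $P(-t)$ are also nonnegative, whence
$$P(-t)\ge t^2+\tfrac23t^3+\tfrac59t^4+\tfrac49t^5.$$
The difference of the two polynomials is $\frac59t^4(\frac7{10}-t)$, which is positive because $\log2<7/10$. $\square$

**4.4** From now on $\sigma=\sin\theta$. For $x\ge0$ define
$$F_\pm(x)=1+\frac12\int_1^xy^{\pm\sigma/2}dy,\qquad s(x)=\frac12\log(F_+F_-),\qquad w(x)=\frac1\sigma\log\frac{F_+}{F_-}.$$
We have $F_+\ge F_->0$, so $w\ge0$. The function $s$ is increasing, and
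$$s(0)=\frac12\log\frac{1-\sigma^2}{4-\sigma^2}>-\frac32,$$
so $\rho(s(x))>0$. As $n\to\infty$, $s(x)\to\log\frac{1+x}2$ and $w(x)\to W(\log\frac{1+x}2)$, uniformly for bounded $x$.

**Lemma.** *There is an $n_0$ with the following property. Let $n\ge n_0$, and let $x_1,\dots,x_n>0$ satisfy $\sum\rho(s(x_j))^{-2}=n$. Then*
$$\sum_j\Lambda(\ell_j)\ge0,$$
*where*
$$\Lambda(\ell)=\cosh\ell-1+\sigma\sinh\ell,\qquad\ell_j=\frac12\log\frac{F_-(x_{j+1})}{F_+(x_j)} .$$

**Proof.** Write $s_j=s(x_j)$, $w_j=w(x_j)$ and $(Ds)_j=(s_{j+1}-s_j)/(2\sigma)$. Then $\ell_j=\sigma\lambda_j$, where
$$\lambda_j=(Ds)_j-\tfrac14(w_j+w_{j+1}),\qquad\bar\lambda=-\bar w/2 .$$
Put $I=2\sigma^{-2}\overline{\Lambda(\ell)}$. Since $\Lambda''\ge\cos\theta$ and $\Lambda''''>0$,
$$I\ge\cos\theta\ \overline{\lambda^2}-\bar w,\qquad I\ge\overline{\lambda^2}+\tfrac13\sigma^2\,\overline{\lambda^3}-\bar w.\tag{17}$$
Suppose that there are configurations with $I<0$ for a sequence of values $n\to\infty$. All implied constants below are independent of $n$.

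*Step 1: these configurations tend to zero.* By (17),
$$\tfrac14\bar w^2\cos\theta\le\overline{\lambda^2}\cos\theta<\bar w.$$
Hence $\bar w$, $\overline{\lambda^2}$ and $\overline{|Ds|}$ are bounded. The constraint forces $\min s_j\le0\le\max s_j$, so
$$\max|s_j|\le\sum|s_{j+1}-s_j|\le2\pi\overline{|Ds|}.\tag{18}$$
Since $e^{s(x)}\ge F_-(x)\ge\sqrt x$ for $x\ge1$, the $x_j$ and the $w_j$ are uniformly bounded. Therefore $\delta^2:=\overline{(Ds)^2}$ is bounded.

Interpolate the values $s_j$ linearly at the points $2\pi j/n$. A subsequence of the interpolants converges, uniformly and weakly in $H^1$, to a function $s_*\ge-\log2$ satisfying
$$\overline{\rho(s_*)^{-2}}=1,\qquad\overline{(s_*'-W(s_*)/2)^2}\le\overline{W(s_*)}.$$
As $s_*'W(s_*)$ has mean zero, Lemma 4.3 gives $s_*=0$. Along this subsequence $\max w_j\to0$ and $\overline{\lambda^2}\to0$, so $\delta\to0$. Moreover $\delta>0$, since $\delta=0$ would imply $x_j=1$ for all $j$ and $I=0$.

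*Step 2: expansion to fourth order.* Write $s=\bar s+v+z$, where $v$ is the component of $s$ with frequencies $\pm1$ on the cycle. Set
$$a=\overline{v^2},\qquad\zeta^2=\overline{(Dz)^2},\qquad E=a^2+\zeta^2>0.$$
Then $\delta^2=a+\zeta^2$ and $\delta^4=O(E)$. Fourier expansion and the argument for (18) give
$$\overline{z^2}\le\frac{\zeta^2}{4\cos^2\theta},\qquad\max|z|\le2\pi\zeta,\qquad\max|v|,\ \max|Dv|\le\sqrt{2a}.$$
For $n\ge5$ we also have $\overline{v^3}=\overline{(Dv)^3}=0$ and $\overline{v^4}=\frac32a^2$.

Since $\rho^{-2}=1-\frac43s+\frac43s^2+O(s^3)$, the constraint gives
$$\bar s=\overline{s^2}+O(\delta^3)=a+O(\zeta^2+\delta^3).$$
In particular $\max|\bar s+z|=O(\sqrt E)$. It follows that
$$\overline{s^2}=a+a^2+\overline{z^2}+o(E),\qquad\overline{s^3}=3a^2+3\overline{v^2z}+o(E),\qquad\overline{s^4}=\tfrac32a^2+o(E).$$

Near $x=1$ we can write $w=W_\sigma(s)$, where $W_\sigma(s)$ is jointly analytic near $(\sigma,s)=(0,0)$ and $W_0=W$. The expansion $F_\pm=1+\frac12(x-1)\pm\frac\sigma8(x-1)^2+\cdots$ shows that $W_\sigma(s)=s^2+O(s^3)$ for each $\sigma$. Its cubic and quartic coefficients tend to those in (16). Using
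$$|\overline{v^2z}|=|\overline{(v^2-a)z}|\le a\big(\overline{z^2}/2\big)^{1/2},$$
we obtain
$$\begin{aligned}\delta^2-\bar w&=\zeta^2-\overline{z^2}+\tfrac38a^2+2\overline{v^2z}+o(E)\\&\ge\tfrac34\zeta^2+\tfrac38a^2-\tfrac1{\sqrt2}a\zeta+o(E).\end{aligned}\tag{19}$$
The last quadratic form in $(a,\zeta)$ is positive definite.

It remains to compare $\lambda$ with $Ds$. Apply the trapezoidal rule to $\int_{s_j}^{s_{j+1}}W_\sigma$. These integrals sum to zero, and $W_\sigma''=2+O(\delta)$ on the relevant range. Hence
$$\frac1{2n}\sum_j(Ds)_j(w_j+w_{j+1})=\tfrac23\sigma^2\,\overline{(Ds)^3}+O\big(\sigma^2\delta\,\overline{|Ds|^3}\big).$$
The bounds $\max|Ds|\le\sqrt n\,\delta$ and $\max|Dz|\le\sqrt n\,\zeta$ give
$$\overline{|Ds|^3}\le\sqrt n\,\delta^3,\qquad\overline{(Ds)^3}=O(a\zeta+\delta\zeta^2+\sqrt n\,\zeta^3)=O(\sqrt n\,E).$$
Also $\overline{\lambda^3}=\overline{(Ds)^3}+O(\delta^4)$, because $\max w_j=O(\delta^2)$. Therefore
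$$\overline{\lambda^2}+\tfrac13\sigma^2\,\overline{\lambda^3}\ge\delta^2-O(\sigma^2\sqrt n\,E)=\delta^2-o(E).$$
Together with (17) and (19), this gives $I>0$ for large $n$ in the subsequence, a contradiction. $\square$

**4.5** The next result, with Propositions 4.1 and 4.2, completes the proof of the Main Theorem.

**Theorem.** *If $n\ge n_0$, then (13) holds with $\sigma=\sin(\pi/n)$.*

**Proof.** For $\tau\in(0,\infty)^n$ let $m=m(\tau)$ be the unique solution of
$$\sum_j\rho\big(s(\tau_j/m)\big)^{-2}=n .$$
It exists and lies between $\min\tau_j$ and $\max\tau_j$, because the left hand side is strictly increasing in $m$ and $s(1)=0$. By the implicit function theorem, $m$ is smooth and increasing in each $\tau_j$. Define
$$u(\xi,\eta,m)=2m\sqrt{F_+(\xi/m)F_-(\eta/m)}-m,\qquad U(\tau)=\sum_ju\big(\tau_j,\tau_{j+1},m(\tau)\big).$$
Put $e^{2\ell}=F_-(\eta/m)/F_+(\xi/m)$. Differentiating, and using the identities $x^{1\pm\sigma/2}=(2\pm\sigma)F_\pm(x)-(1\pm\sigma)$, we find
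$$u_\xi=\tfrac12(\xi/m)^{\sigma/2}e^\ell,\qquad u_\eta=\tfrac12(\eta/m)^{-\sigma/2}e^{-\ell},\qquad u_m=\Lambda(\ell).$$

Along the path $\tau(t)$ in (13) we have $\dot m\ge0$. The inequality of arithmetic and geometric means and Lemma 4.4 give, almost everywhere,
$$\frac{dU}{dt}\ge\sum_j\Big(\frac{\tau_j}{\tau_{j+1}}\Big)^{\sigma/4}g_jg_{j+1}+\dot m\sum_j\Lambda(\ell_j)\ge\sum_j\Big(\frac{\tau_j}{\tau_{j+1}}\Big)^{\sigma/4}g_jg_{j+1}.$$
Denote the left hand side of (13) by $K(T)$. Since $U\ge-nm$ and $m\to0$ as $t\to0$, integration yields $K(T)\le U(\tau(T))$.

Finally, extend all the $g_j$ by the value $1$ on $(T,\infty)$. The product of the weights $(\tau_j/\tau_{j+1})^{\sigma/4}$ is $1$, so their sum is at least $n$. Hence, for $T'>T$,
$$K(T)-\sum\tau_j(T)\le K(T')-\sum\tau_j(T')\le U(\tau(T'))-\sum\tau_j(T').$$
As $T'\to\infty$ we have $m=T'+O(1)$ and $\tau_j(T')/m=1+O(1/T')$. Since $F_\pm(1)=1$ and $F_\pm'(1)=1/2$,
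$$u(\tau_j,\tau_{j+1},m)=\tfrac12(\tau_j+\tau_{j+1})+O(1/T').$$
Thus $U(\tau(T'))-\sum\tau_j(T')\to0$, which proves (13). $\square$
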